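# A Square-Root Law for Black-Box and Gray-Box Attacks on Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on Hypergraph Neural Networks (HGNNs) aim to lower the accuracy over all nodes, to work without the target's weights, and to go unnoticed. We give polynomial-time attacks for which such properties can be proved. Consider a random hypergraph with $n$ nodes and $q$ classes. Suppose its law is within Kullback–Leibler divergence $R$ of a null model with $N\ge n\ln q+R$ expected incidences, having either independent incidences or prescribed degrees and hyperedge sizes. Our two attacks flip $O(\sqrt{N(n\ln q+R)}/\varepsilon)$ incidences in expectation.

(a) A black-box attacker who knows the labels and can query the target lowers its accuracy to at most $\varepsilon$ above its accuracy on an unrelated hypergraph. (b) A gray-box attacker who has a fixed surrogate and the conditional probabilities of the data law, but no access to the target, outputs a hypergraph with *exactly the clean law*. From this hypergraph, *no classifier* predicts the original labels better than is possible without a hypergraph, up to $\varepsilon$ and twice the surrogate's error.

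For two classes, fixed $\varepsilon$ and large average degree, the budget is optimal up to a constant in the worst case over data laws. Result (b) follows from a general algorithm that erases many functions of independent inputs at once while preserving the input law. The method behind (a) reduces the running time of computational concentration of measure from polynomial to logarithmic in the inverse failure probability.

## 1. Introduction

Co-authorships, shopping baskets and protein complexes are relations among more than two entities, and HGNNs are a standard tool for classifying the entities involved. Their predictions can be damaged by editing a small part of the data. Recently, Arafat et al. (2026) proposed `MeLA`, an attack with three goals. It is *global*, since it targets the overall accuracy. It is *gray-box*, since it is computed on a surrogate and transferred to an unknown target. It is *stealthy*, since it penalizes changes of node degrees. The evidence that it meets these goals is experimental, and certification of the accompanying defense is left open.

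Our aim is to find *the budget at which an efficient attacker provably meets these goals, whatever the architecture and the defense.*

**Why Does Concentration of Measure Not Already Give Such an Attack?** Concentration makes adversarial examples unavoidable for a single prediction (Gilmer et al., 2018; Mahloujifar et al., 2019). Since $n$ labels carry at most $n\ln q$ nats, the coupling argument of Marton (1986) also shows that global perturbations of the size studied here *exist*. We claim no novelty for their existence. The difficulty is to find them.

On a product of $T$ spaces, Etesami et al. (2020) move a random point into a set of measure $\alpha$, with failure probability $\eta$, in time $\mathrm{poly}(T,1/\alpha,1/\eta)$. To force a prescribed labeling we need $\alpha\approx q^{-n}$. To escape from the current labeling we need $\eta\approx q^{-n}$, because the input is then conditioned on that labeling. Either way, their bound is exponential in $n$.

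**Related Works: Attacks and Computational Concentration.** Surrogate-based attacks with degree constraints were developed for graphs by Zügner & Günnemann (2019), and recently for heterogeneous graphs by Gao et al. (2026). Like `MeLA`, they are validated empirically. Schuchardt et al. (2021) certify many predictions against one shared perturbation.

Algorithmic concentration was introduced by Mahloujifar & Mahmoody (2019), building on Kalai et al. (2018), and was sharpened by Etesami et al. (2020). We borrow their device of scanning the coordinates while estimating conditional expectations. Beigi et al. (2025) transport a product measure to any sequentially samplable law. In their work, conditioning on a black-box set of measure $\alpha$ takes expected time $\mathrm{poly}(T/\alpha)$.

Our gray-box attack keeps an auxiliary vector in equilibrium by an accept/reject rule. Related devices are the demon of Creutz (1983), the Gaussian walk of Liu et al. (2022), and the algorithm of Smirnov & Vershynin (2026), which confines a random walk by discarding few of its steps. The idea of steering a process without changing its law appears in the insider trading model of Kyle (1985).

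**Our contributions** are three-fold. Write $\delta^\star\triangleq\sqrt{N(n\ln q+R)}$.

**i) Black-box attack:** With the labels and polynomially many queries, $O(\delta^\star/\varepsilon)$ expected flips remove all but $\varepsilon$ of what a target gains from the hypergraph (Theorem 3). The underlying algorithm replaces $1/\eta$ by $\log(1/\eta)$ in the running time of Etesami et al. (Corollary 1).

**ii) Gray-box attack:** Our main result is an erasure algorithm for vector-valued functions (Theorem 2). Given a surrogate and a sequential model of the data, it yields one attack, at the same budget, that preserves the data law exactly. Up to the surrogate's error, this attack defeats all classifiers at once (Theorem 4).

**iii) Defense:** For each $R$ there is a two-class data law on which a one-layer HGNN withstands $\Omega(\delta^\star)$ flips by an unbounded white-box attacker, once the average degree is large (Theorem 5).

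## 2. Background: Hypergraphs and Null Models

A **hypergraph** with $n$ nodes and $m$ hyperedges is given by its incidence matrix $\boldsymbol H$. The number of flips between two hypergraphs is the entrywise norm $\|\boldsymbol H'-\boldsymbol H\|_1$.

Let $Q=Q_1\otimes\dots\otimes Q_T$ be a product law on $\Omega=\Omega_1\times\dots\times\Omega_T$. The alphabets are finite unless stated otherwise. We write $\mathrm{ham}$ for Hamming distance and put
$$\kappa_t\triangleq\Pr_{a,b\sim Q_t}[a\ne b],\qquad \nu\triangleq\sum_t\kappa_t .$$

**Null models.** A null model draws $x\sim Q$ and decodes it into a hypergraph $\Psi(x)$. Let $N$ be its expected number of incidences and $d=N/n$ its average degree. We use two null models.

*(a) Independent incidences.* The symbols are the entries of $\boldsymbol H$, with arbitrary probabilities. Here $T=nm$.

*(b) Configuration model.* All degrees and hyperedge sizes are prescribed. The $N$ node stubs are matched to the $N$ hyperedge stubs by a uniform permutation, and $\boldsymbol H$ counts repeated incidences. We write the permutation as the product of transpositions $(1\,x_1)(2\,x_2)\cdots(N\,x_N)$, with $x_t$ uniform on $[t]$. Changing one symbol changes the permutation in at most three places. Here $T=N$.

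In both cases,
$$\nu\le 2N,\qquad \|\Psi(x)-\Psi(x')\|_1\le 6\,\mathrm{ham}(x,x').\tag{1}$$

Given $\boldsymbol H$, one can efficiently draw a code $x\sim Q(\cdot\mid\Psi(x)=\boldsymbol H)$. In model (b), take any matching that realizes $\boldsymbol H$ and shuffle the stubs within each node and each hyperedge. This lifting preserves KL divergence from the null model, so we identify laws on hypergraphs with laws on codes.

## 3. Formalizing Global Attacks on HGNNs

**I. Data and Budget.** Let $S$ be side information that everyone knows and nobody alters, such as the node features. We fix its value and condition all probabilities on it. The hypergraph $\boldsymbol H$ and the labels $y\in[q]^n$, $q\ge2$, have an arbitrary joint law. Let $P$ be the law of $\boldsymbol H$. Throughout, we assume
$$\mathrm{KL}(P\|Q)\le R\quad\text{and}\quad n\ln q+R\le N.\tag{2}$$

The second condition says that $\delta^\star\le N$. As a fraction of the incidences, the budget is
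$$\delta^\star/N=\sqrt{(\ln q)/d+R/N}.$$
For example, $R=0$ when any rule, such as a teacher HGNN, labels a hypergraph drawn from the null model.

The accuracy of a prediction $\hat y$ is $\mathrm{acc}(\hat y)\triangleq\frac1n\sum_v\mathbb I[\hat y_v=y_v]$. It is always measured against the original labels. The best accuracy attainable without the hypergraph is
$$a_0\triangleq\frac1n\sum_v\max_c\Pr[y_v=c].$$

**II. Threat Models.** In both models, the attacker sees $\boldsymbol H$ and knows $Q$ and $R$.

*a. Black-box.* The target is any map $h(\boldsymbol H,y_L)$, possibly randomized, where $y_L$ denotes the labels of a fixed training set. The map may include sanitization and retraining. The attacker knows $y$ and can query $h(\cdot,y_L)$. It knows nothing else about $P$.

*b. Gray-box.* The attacker has no access to the target. It can evaluate $P(x_t\mid x_{<t})$, which is trivial when $P=Q$. It can also evaluate a surrogate $g$, fixed in advance, which gives each node a probability vector $g_v(\boldsymbol H)\in\mathbb R^q$. We measure the surrogate's error in two ways:
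$$\beta\triangleq\frac1n\sum_v\mathbb E\big\|\Pr[y_v=\cdot\mid\boldsymbol H]-g_v(\boldsymbol H)\big\|_\infty,\qquad \bar\beta\triangleq\frac1n\sum_v\mathbb E\big\|\boldsymbol e_{y_v}-g_v(\boldsymbol H)\big\|_\infty .$$
Here $\boldsymbol e_c$ is a standard basis vector. By Jensen's inequality, $\beta\le\bar\beta$. For a surrogate with hard outputs, $\bar\beta$ is its clean error rate.

## 4. Keep-or-Redraw Attacks

Both attacks scan the code once, and either keep each symbol or redraw it from $Q_t$. For the function $f$ under attack, let
$$G_t(w_{\le t})\triangleq\mathbb E_{\xi\sim Q}\,f(w_{\le t},\xi_{>t}).$$
Let $\widehat G_t$ be the corresponding average over $s$ independent *completions* $\xi_{>t}$, drawn afresh for each $t$. All proofs are in Appendix A.

### 4.1. Designing the Black-Box Attack (`Steer`)

Here $f$ is the target's error rate. Redrawing every symbol would make this error as large as on an unrelated hypergraph, at a cost of order $N$. `Steer` redraws a symbol with probability proportional to the estimated benefit. An input can resist this rule only if its symbols are consistently biased, and the total bias is limited by its divergence from $Q$.

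---
**Algorithm 1** `Steer`

**Require:** input $x$, oracle $f:\Omega\to[0,1]$, gain $\lambda$, sample size $s$

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Draw $\xi_t\sim Q_t$ and set $z_t\leftarrow\lambda\big(\widehat G_t(x'_{<t},\xi_t)-\widehat G_t(x'_{<t},x_t)\big)$.
3. &emsp;With probability $\phi(z_t)\triangleq\min\{1,\max\{0,z_t\}\}$, set $x'_t\leftarrow\xi_t$. Otherwise set $x'_t\leftarrow x_t$.
4. **Return** $x'$.
---

**Theorem 1** (Steering from an atypical input). *Let $(x,y)$ be jointly distributed, with $y$ finite-valued and $\mathbb E_y\mathrm{KL}(P_{x|y}\|Q)\le K$ for some $K>0$. Let $f_y:\Omega\to[0,1]$ and $\varepsilon\in(0,1]$. Run Algorithm 1 on $f_y$ with $\lambda=4K/\varepsilon$ and $s=\lceil4T^2/\varepsilon^2\rceil$. Then, for an independent $\xi\sim Q$,*
$$\mathbb E f_y(x')\ge\mathbb E f_y(\xi)-\varepsilon,\qquad \mathbb E\,\mathrm{ham}(x,x')\le6\sqrt{K\nu/\varepsilon}+32K/\varepsilon .$$
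*The same holds if the queries return independent random values in $[0,1]$ with mean $f_y$.*

The number of queries does not depend on $K$, which has the following consequence.

**Corollary 1.** *Let $Q(A)\ge\alpha$ and $\eta\in(0,\frac12)$. There is an algorithm that uses a sampler for $Q$ and a membership oracle for $A$, and runs in time $\mathrm{poly}(T,1/\alpha)\cdot\log(1/\eta)$. With probability at least $1-\eta$, it maps $x\sim Q$ to a point of $A$ at Hamming distance $O\big(\sqrt{T\ln(1/(\alpha\eta))}\big)$.*

### 4.2. Designing the Gray-Box Attack (`Erase`)

Steering a surrogate gives no guarantee against other classifiers, which may recognize the perturbation and undo it. To defeat all of them, the attack has to remove the information itself.

`Erase` holds two strings: the input $a$, and a fresh sample $b$ that will become the output. It tries to move each input symbol into $b$ by a swap. A Gaussian vector $r$ accumulates the effect of these swaps on the surrogate's value at $a$, and a Metropolis rule keeps $r$ in equilibrium. Most swaps succeed, so the output is close to the input. Since $r$ stays small, the surrogate's clean value is accounted for by the symbols left in $a$, which are thrown away.

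---
**Algorithm 2** `Erase`

**Require:** input $\omega$, oracle $f:\Omega\to\mathbb R^p$, sample size $s$, the density $\gamma$ of $\mathcal N(0,\sigma^2\boldsymbol I_p)$

1. Set $a\leftarrow\omega$. Draw $b\sim Q$ and $r\sim\gamma$.
2. **for** $t=T,\dots,1$ **do**
3. &emsp;Set $u_t\leftarrow\widehat G_t(a_{<t},a_t)-\widehat G_t(a_{<t},b_t)$.
4. &emsp;With probability $\min\{1,\gamma(r+u_t)/\gamma(r)\}$, swap $a_t$ with $b_t$ and set $r\leftarrow r+u_t$.
5. **Return** $\omega'\leftarrow b$.
---

**Theorem 2** (Erasure). *Let $Q$ be a product of $T$ standard probability spaces. Let $f:\Omega\to\mathbb R^p$ have mean $\mu$ and $\mathbb E\|f-\mu\|_2^2\le V$. Let $\sigma>0$ and $s\ge T$. On input $\omega\sim Q$, Algorithm 2 satisfies:*

*(i) $\omega'\sim Q$.*

*(ii) $\mathbb E\,\mathrm{ham}(\omega,\omega')\le\sqrt{\nu V}/\sigma$. This remains true if both $\mathrm{ham}$ and $\nu$ compare only a fixed function of each symbol.*

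*(iii) For every finite nonempty $W\subset\mathbb R^p$,*
$$\mathbb E\max_{w\in W}\big\langle w,\ \mathbb E[f(\omega)\mid\omega']-\mu\big\rangle\le\max_{w\in W}\|w\|_2\,\Big(\sigma\sqrt{2\ln|W|}+\sqrt{TV/s}\Big).$$

For example, take any $n$ Boolean functions of $T$ independent inputs, and let $W=\{\pm1\}^n$. After $O(\sqrt{nT}/\varepsilon)$ expected changes, their posterior means are within $\varepsilon$ of their prior means on average. No smoothness or locality is required.

### 4.3. Theoretical Analysis

We now return to the setting of Section 3, including assumption (2), and fix $\varepsilon\in(0,1]$.

**I. Attacking a Queryable Target.**

**Theorem 3** (Black-box attack). *For every target $h$, a polynomial-time black-box attacker outputs $\boldsymbol H'$ with $\mathbb E\|\boldsymbol H'-\boldsymbol H\|_1\le250\,\delta^\star/\varepsilon$ and*
$$\mathbb E\,\mathrm{acc}\big(h(\boldsymbol H',y_L)\big)\le\mathbb E\,\mathrm{acc}\big(h(\widetilde{\boldsymbol H},y_L)\big)+\varepsilon,$$
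*where $\widetilde{\boldsymbol H}$ is an independent draw from the null model.*

*Implications:* (1) For fixed $q$ and $\varepsilon$ and for $R=O(n)$, flipping an $O(1/\sqrt d)$ fraction of the incidences is nearly as harmful as replacing the whole hypergraph. (2) An attacker who knows only $y_L$ can complete it with the target's clean predictions. This changes each side of the inequality by at most the target's clean error. (3) The target may also use weights that were trained on the clean hypergraph and take $J$ possible values. Including them in the variable $y$ of Theorem 1 gives the same result with $R+\ln J$ in place of $R$.

**II. Attacking All Targets at Once.**

**Theorem 4** (Gray-box attack). *A polynomial-time gray-box attacker outputs $\boldsymbol H'$ with $\mathbb E\|\boldsymbol H'-\boldsymbol H\|_1\le100\,\delta^\star/\varepsilon$ and the following properties.*

*(a) $\boldsymbol H'$ has law exactly $P$.*

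*(b) Every classifier $h$ that sees only $\boldsymbol H'$ and $S$ satisfies*
$$\mathbb E\,\mathrm{acc}(h(\boldsymbol H'))\le a_0+2\beta+\varepsilon.$$

*(c) Suppose further that $P=Q$, and that changing one symbol changes $g\circ\Psi$ by at most $\Lambda$ in $\ell_1$-norm. Then any classifiers $h_1,\dots,h_J$ as in (b), with $\ln J\le N$, satisfy*
$$\mathbb E\max_{j\le J}\mathrm{acc}(h_j(\boldsymbol H'))\le a_0+2\bar\beta+\varepsilon+\frac{3\Lambda\sqrt{N\ln J}}{n}.$$

*Implications:* (1) Transfer is guaranteed. The classifier in (b) may be computationally unbounded, and it may be adversarially trained against this very attack.

(2) No test on $(\boldsymbol H',S)$ detects the attack more often than it raises a false alarm. This includes every test based on the Laplacian. In the configuration model, each individual degree and hyperedge size is also unchanged, so the stealth loss of Arafat et al. (2026) is zero.

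(3) Part (c) covers transductive training, since $j$ may be chosen with knowledge of the clean hypergraph and all labels. In a configuration model with bounded degrees and sizes, a message-passing surrogate of fixed depth has bounded $\Lambda$. The last term then vanishes for all weights that can be described by $o(n)$ bits.

**III. A Matching Defense.**

**Theorem 5** (The budget is optimal). *Let $q=2$, let $m$ be even, and let $Q$ have independent incidences of probability $d/m\le\frac14$. For every $R\in[0,N]$, there is a data law with $\mathrm{KL}(P\|Q)\le R$ and independent uniform labels on which the following holds. A one-layer HGNN that reads a fixed sign on each hyperedge has expected accuracy at least*
$$1-4\varepsilon-3/\sqrt d$$
*against every attacker with $\mathbb E\|\boldsymbol H'-\boldsymbol H\|_1\le\varepsilon^2\delta^\star/2$, for every $\varepsilon\in(0,\frac14]$.*

Thus, in the worst case over data laws, unbounded white-box attackers need the same order of budget as our two efficient attackers.

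**IV. Hard Budgets and Time Complexity.**

**Proposition 1.** *Theorems 3 and 4 hold with the sure bound $\|\boldsymbol H'-\boldsymbol H\|_1\le250\,\delta^\star/\varepsilon^2$, if $\varepsilon$ is replaced by $2\varepsilon$ in the accuracy bounds. Theorem 4(a) remains exact.*

This limits certification. For a fixed deterministic target, take $y$ to be its clean predictions. At the above budget, the expected fraction of predictions that a sound collective certificate can guarantee is at most $2\varepsilon$ more than the fraction that survives replacing $\boldsymbol H$ by $\widetilde{\boldsymbol H}$.

We count oracle calls, real arithmetic and exact sampling at unit cost. The black-box attack makes $O(T^3/\varepsilon^2)$ queries to the target. The gray-box attack makes $O(T^2/\varepsilon^2)$ evaluations of the surrogate. The remaining work is polynomial in $T$, $n$, $q$ and $1/\varepsilon$.

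## 5. Conclusion and Future Directions

For hypergraphs within divergence $R$ of a null model, we showed that on the order of $\sqrt{N(n\ln q+R)}$ flips suffice for efficient global attacks. For two classes, this order cannot be improved in general. With a surrogate and a model of the data, the attack needs no access to the target and preserves the data law exactly. It remains open to reduce the number of evaluations to nearly linear, and to obtain similar guarantees under per-node and per-hyperedge budgets.

*Limitations.* The results are informative when the average degree is large and $R\ll N$. They say nothing quantitative about very sparse benchmarks such as Cora, and we report no experiments. Our gray-box attacker needs a model of the data law and a surrogate fixed in advance, whereas `MeLA` trains its surrogate on the attacked instance. Exact stealth does not apply to a monitor that holds the clean hypergraph, or original labels outside $S$. Finally, accuracy refers to the original labels, and a labeling rule applied afresh to $\boldsymbol H'$ may give different ones.

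## Impact Statement

The algorithms could be misused, although their cost makes them mainly tools of analysis. They show which robustness claims cannot hold, and that statistical screening alone cannot establish the integrity of a hypergraph.

# A. Details of Theoretical Analysis

## A.1. Proofs for the Black-Box Attack

*Proof of Theorem 1.* In Steps 1–3 we fix $y$ and write $f=f_y$ and $P_y=P_{x|y}$. For $\theta\in[0,\frac14]$, define
$$\psi(z)\triangleq\theta\phi(z)+\tfrac12z\,(1-\phi(z)).$$

**Step 1: A two-point inequality.** We claim that, for all $z\ge 0$,
$$\tfrac12\big(e^{\psi(z)}+e^{\psi(-z)}\big)\le1+2\theta^2.\tag{3}$$
For $z\ge1$ we have $\psi(z)=\psi(1)$ and $\psi(-z)\le\psi(-1)$, so we may assume $z\le1$. Then
$$\psi(z)+\psi(-z)=\theta z-\tfrac12z^2,\qquad 0\le\psi(z)-\psi(-z)\le\tfrac54z .$$
Since $\cosh u\le e^{u^2/2}$, the left side of (3) is at most
$$\exp\Big(\frac{\theta z}2-\frac{z^2}4+\frac{25z^2}{128}\Big)=\exp\Big(\frac{\theta z}2-\frac{7z^2}{128}\Big)\le e^{8\theta^2/7}\le1+2\theta^2 .$$

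**Step 2: Changing the law of one symbol.** Regard $\widehat G_t(x'_{<t},\cdot)$ as a random function on $\Omega_t$, of which the algorithm reads at most two values. Condition on this function, on $x_{<t}$, and on all earlier randomness of the algorithm. Then $(x_t,\xi_t)$ has law $p_t\otimes Q_t$, where $p_t=P_y(\cdot\mid x_{<t})$.

Under the law $Q_t\otimes Q_t$, the variable $z_t$ is symmetric, and it is nonzero with probability at most $\kappa_t$. Since $\psi(0)=0$, inequality (3) gives $\mathbb E_{Q_t\otimes Q_t}e^{\psi(z_t)}\le1+2\theta^2\kappa_t$. The Gibbs variational inequality $\mathbb E_{\pi}X\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^X$ now yields
$$\mathbb E_{p_t\otimes Q_t}\psi(z_t)\le\mathrm{KL}(p_t\|Q_t)+2\theta^2\kappa_t .$$
Symbol $t$ changes with probability $\phi(z_t)$. Summing over $t$ and using the chain rule for KL divergence,
$$\theta\,\mathbb E\,\mathrm{ham}(x,x')+\tfrac12\sum_t\mathbb E\big[z_t(1-\phi(z_t))\big]\le\mathrm{KL}(P_y\|Q)+2\theta^2\nu.\tag{4}$$

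**Step 3: Telescoping.** Define $\bar z_t$ like $z_t$, but with $G_t$ in place of $\widehat G_t$. Given $x'_{<t}$, $x_t$ and $\xi_t$, the ratio $z_t/\lambda$ is an average of $s$ independent variables in $[-1,1]$ with mean $\bar z_t/\lambda$. Hence $\mathbb E|z_t-\bar z_t|\le\lambda/\sqrt s$.

We have $G_0=\mathbb E_Qf$, $G_T=f$, and $\mathbb E\,G_t(x'_{<t},\xi_t)=\mathbb E\,G_{t-1}(x'_{<t})$. Therefore
$$\begin{aligned}\mathbb E_Qf-\mathbb Ef(x')&=\sum_t\mathbb E\big[G_t(x'_{<t},\xi_t)-G_t(x'_{\le t})\big]=\frac1\lambda\sum_t\mathbb E\big[\bar z_t(1-\phi(z_t))\big]\\&\le\frac1\lambda\sum_t\mathbb E\big[z_t(1-\phi(z_t))\big]+\frac{T}{\sqrt s}.\end{aligned}$$

**Step 4: Choosing $\theta$.** Insert this bound in (4), average over $y$, and use $T/\sqrt s\le\varepsilon/2$. This gives
$$\theta\,\mathbb E\,\mathrm{ham}(x,x')+\frac{2K}{\varepsilon}\Big(\mathbb Ef_y(\xi)-\mathbb Ef_y(x')-\frac\varepsilon2\Big)\le K+2\theta^2\nu .$$
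The algorithm does not depend on $\theta$. Taking $\theta=0$ proves the first claim.

Since $f_y\in[0,1]$, we also obtain $\theta\,\mathbb E\,\mathrm{ham}(x,x')\le4K/\varepsilon+2\theta^2\nu$. If $\nu\ge32K/\varepsilon$, the choice $\theta=\sqrt{2K/(\varepsilon\nu)}$ bounds the expected distance by $4\sqrt{2K\nu/\varepsilon}$. Otherwise, $\theta=\frac14$ bounds it by $32K/\varepsilon$. $\square$

*Proof of Corollary 1.* We use Theorem 1.1 of Etesami et al. (2020) with failure probability $\frac14$. It provides an algorithm $\mathcal A$ that uses the same oracles and runs in time $\mathrm{poly}(T/\alpha)$. With probability at least $\frac34$, it maps $x\sim Q$ into $A$ within distance $D_0=O(\sqrt{T\ln(4/\alpha)})$.

Let $f(x)$ be the probability that $\mathcal A$ achieves this on input $x$. Then $\mathbb E_Qf\ge\frac34$, and one run of $\mathcal A$ gives a random bit with mean $f(x)$. Put $K=\ln(2/\eta)$, $\varepsilon=\frac14$ and $D=12\sqrt{KT}+128K$.

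A *trial* runs Algorithm 1 on $f$ and then runs $\mathcal A$ on its output. It succeeds if it ends in $A$ within distance $4D+D_0$ of $x$. Suppose the input law has divergence at most $K$ from $Q$. By Theorem 1 and Markov's inequality, a trial then succeeds with probability at least $\frac12-\frac14=\frac14$.

Let $B$ be the set of inputs on which a trial succeeds with probability less than $\frac14$. If $Q(B)\ge e^{-K}$, then $Q(\cdot\mid B)$ has divergence at most $K$, which is a contradiction. So $Q(B)<\eta/2$. Outside $B$, one of $O(\log(1/\eta))$ independent trials succeeds with probability at least $1-\eta/2$. Finally, $\min\{T,4D+D_0\}=O\big(\sqrt{T\ln(1/(\alpha\eta))}\big)$. $\square$

*Proof of Theorem 3.* Lift $\boldsymbol H$ to a code $x$. Let $f_y(w)$ be the expected error rate of $h(\Psi(w),y_L)$ against $y$. We have
$$\mathbb E_y\mathrm{KL}(P_{x|y}\|Q)=\mathrm{KL}(P\|Q)+I(x;y)\le R+n\ln q\triangleq K .$$
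Apply Theorem 1 and output $\Psi(x')$. The accuracy bound is its first claim. By (1) and $K\le N$, the expected number of flips is at most $6(6\sqrt2+32)\,\delta^\star/\varepsilon\le250\,\delta^\star/\varepsilon$. $\square$

## A.2. Proof of the Erasure Theorem

*Proof of Theorem 2.* Let $\mathcal C$ denote all the completions, and let $\Pi\triangleq Q\otimes Q\otimes\gamma$.

**Step 1: Each step is reversible.** Fix $\mathcal C$. Consider the map that swaps $a_t$ with $b_t$ and sends $r$ to $r+u_t$. The swap negates $u_t$, so this map is an involution. It preserves $Q\otimes Q\otimes\text{Lebesgue}$, because $u_t$ does not depend on $r$.

The density times the acceptance probability equals $\min\{\gamma(r),\gamma(r+u_t)\}$, which is invariant under the involution. Hence the kernel $\mathsf M_t$ of step $t$ is reversible with respect to $\Pi$.

The initial state has law $\Pi$. So every intermediate state has law $\Pi$ and is independent of $\mathcal C$. This proves (i).

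**Step 2: The estimated increments.** Define
$$D_t(w_{\le t})\triangleq G_t(w_{\le t})-G_{t-1}(w_{<t}),\qquad \widehat D_t(w_{\le t})\triangleq\widehat G_t(w_{\le t})-\int\widehat G_t(w_{<t},c)\,Q_t(\mathrm dc).$$
The $D_t(\omega_{\le t})$ are martingale differences with sum $f(\omega)-\mu$. Thus $\sum_t\mathbb E\|D_t\|_2^2\le V$.

Let $\mathbb E_t$ denote averaging over coordinate $t$. Given $\omega$, the vector $\widehat D_t(\omega_{\le t})$ is an average of $s$ independent values of $f-\mathbb E_tf$, each with mean $D_t(\omega_{\le t})$. These averages are conditionally independent across $t$. Also $\mathbb E\|f-\mathbb E_tf\|_2^2\le V$. Setting $\mathcal E\triangleq\sum_t(\widehat D_t-D_t)(\omega_{\le t})$, we obtain
$$\mathbb E\|\mathcal E\|_2^2\le\frac{TV}s,\qquad\sum_t\mathbb E\|\widehat D_t(\omega_{\le t})\|_2^2\le V+\frac{TV}s\le2V.\tag{5}$$

**Step 3: Counting the changes.** If swap $t$ is accepted, then $\omega'_t=\omega_t$. So symbol $t$ changes only when $a_t\neq b_t$ and the swap is rejected.

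By Step 1, just before step $t$ the vector $r$ has law $\gamma$ and is independent of $(a,b,\mathcal C)$. Given $(a,b,\mathcal C)$, the rejection probability is therefore the total variation distance between $\gamma$ and its shift by $u_t$. This distance is at most $\|u_t\|_2/(\sigma\sqrt{2\pi})$.

Since $a_t$ and $b_t$ are independent draws from $Q_t$, we have $\mathbb E\|u_t\|_2^2=2\,\mathbb E\|\widehat D_t\|_2^2$. By Cauchy–Schwarz and (5),
$$\mathbb E\,\mathrm{ham}(\omega,\omega')\le\frac1{\sigma\sqrt{2\pi}}\sum_t\mathbb E\big[\mathbb I[a_t\ne b_t]\,\|u_t\|_2\big]\le\frac{\sqrt{\nu}\,\sqrt{4V}}{\sigma\sqrt{2\pi}}\le\frac{\sqrt{\nu V}}\sigma .$$
The same calculation applies if the indicator compares a fixed function of $a_t$ and $b_t$. This proves (ii).

**Step 4: A conservation identity.** Let $r^{\rm in}$ be the initial value of $r$, and let $(\zeta,\omega',r^{\rm out})$ be the final state. Before step $t$ we have $a_{\le t}=\omega_{\le t}$, and after it we have $a_t=\zeta_t$. Whether the swap is accepted or rejected, step $t$ adds exactly
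$$\widehat D_t(\omega_{<t},\omega_t)-\widehat D_t(\omega_{<t},\zeta_t)$$
to $r$. Summing over $t$ gives
$$f(\omega)-\mu=\Phi+r^{\rm out}-r^{\rm in}-\mathcal E,\qquad\text{where }\ \Phi\triangleq\sum_t\widehat D_t(\omega_{<t},\zeta_t).\tag{6}$$

**Step 5: Reversing time.** By reversibility, the same joint law of the trajectory and $\mathcal C$ can be generated backwards. Draw $\mathcal C$ and $(\zeta,\omega',r^{\rm out})\sim\Pi$ independently. Then apply $\mathsf M_1,\dots,\mathsf M_T$ in this order, using independent coins $c_1,\dots,c_T$. Put
$$\mathcal F_t\triangleq\sigma\big(\mathcal C,\omega',r^{\rm out},\zeta_{\le t},c_{\le t}\big).$$

The kernels $\mathsf M_1,\dots,\mathsf M_{t-1}$ read no symbol with index $t$ or larger, and they determine $\omega_{<t}$. Hence $\omega_{<t}$ is $\mathcal F_{t-1}$-measurable, while $\zeta_t\sim Q_t$ is independent of $\mathcal F_{t-1}$. Since $\widehat D_t$ is centered in its last argument, the terms of $\Phi$ are martingale differences for $(\mathcal F_t)$.

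As $\omega'$ is $\mathcal F_0$-measurable, $\mathbb E[\Phi\mid\omega']=0$. By independence, $\mathbb E[r^{\rm out}\mid\omega']=0$. So (6) gives
$$\mathbb E[f(\omega)\mid\omega']-\mu=-\mathbb E\big[r^{\rm in}+\mathcal E\mid\omega'\big].$$
By Jensen's inequality, the left side of (iii) is at most
$$\mathbb E\max_{w\in W}\langle w,-r^{\rm in}\rangle+\max_{w\in W}\|w\|_2\;\mathbb E\|\mathcal E\|_2 .$$
The Gaussian maximal inequality bounds the first term by $\sigma\max_W\|w\|_2\sqrt{2\ln|W|}$, and (5) bounds the second. $\square$

## A.3. Proofs for the Gray-Box Attack

*Proof of Theorem 4.*

**Step 1: Representing $P$ by independent seeds.** For each prefix $x_{<t}$ of positive probability, fix a maximal coupling of $Q_t$ with $P(\cdot\mid x_{<t})$. Let $\Gamma_t(x_{<t},z,U)$ sample its second coordinate, given that the first equals $z$, by inverting the distribution function at $U\in[0,1]$.

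Take independent seeds $\omega_t=(z_t,U_t)\sim Q_t\otimes\mathrm{Unif}[0,1]$. The recursion $x_t=\Gamma_t(x_{<t},\omega_t)$ defines a code $x(\omega)\sim P$. By Lemma 1 below,
$$\mathbb E\,\mathrm{ham}\big(x(\omega),z\big)\le R+2\sqrt{\nu R}.\tag{7}$$

Given $x(\omega)=x$, the seeds are independent, and each is restricted to an explicit finite union of intervals. So the attacker can lift $\boldsymbol H$ to $x$ and then draw $\omega$ from this conditional law. The resulting $\omega$ has a product law and is independent of $y$ given $\boldsymbol H$.

**Step 2: The attack, its law and its cost.** Apply Algorithm 2 on the seed space, with
$$f(\omega)=g\big(\Psi(x(\omega))\big)\in\mathbb R^{nq},\qquad\sigma=\frac{\varepsilon}{4\sqrt{2\ln q}},\qquad s=\lceil4T/\varepsilon^2\rceil .$$
Each $g_v$ is a probability vector, so we may take $V=n$. Output $\boldsymbol H'=\Psi(x(\omega'))$. Theorem 2(i) proves (a).

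For the cost, apply (7) to both $\omega$ and $\omega'$, and apply Theorem 2(ii) to the components $z_t$. With $\nu\le2N$ and $R\le N$, this gives
$$\mathbb E\,\mathrm{ham}\big(x(\omega),x(\omega')\big)\le2R+4\sqrt{\nu R}+\frac{\sqrt{\nu n}}\sigma\le8\sqrt{NR}+\frac{8\sqrt{Nn\ln q}}\varepsilon\le\frac{16\,\delta^\star}\varepsilon .$$
By (1), the expected number of flips is at most $96\,\delta^\star/\varepsilon$.

**Step 3: Proof of (b).** Let $W\subset\mathbb R^{nq}$ consist of the one-hot encodings of all labelings. It has $q^n$ elements, each of norm $\sqrt n$. By the definition of $\beta$ and Jensen's inequality,
$$\max_{w\in W}\langle w,\mu\rangle\le n(a_0+\beta).\tag{8}$$

After we fix its independent randomness, a classifier is a map $\omega'\mapsto w(\omega')\in W$. Since $y$ and $\omega'$ are independent given $\boldsymbol H$,
$$\mathbb E\,\mathrm{acc}\le\beta+\tfrac1n\,\mathbb E\langle w(\omega'),f(\omega)\rangle .$$
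By (8) and Theorem 2(iii), the right side is at most
$$a_0+2\beta+\sigma\sqrt{2\ln q}+\sqrt{T/s}\le a_0+2\beta+\varepsilon .$$

**Step 4: Proof of (c).** Since $P=Q$, we have $x(\omega)=z$. We may assume $J\ge2$ and $\Lambda>0$. Let $w_j=w_j(\omega')$ encode $h_j(\boldsymbol H')$. Replacing the one-hot labels by $f(\omega)$ costs at most $\bar\beta$ in expectation, simultaneously for all $j$.

Now insert (6). Bound the terms in $\mu$, $r^{\rm out}$, $r^{\rm in}$ and $\mathcal E$ by their maxima over $W$. Using (8), $\beta\le\bar\beta$ and $2\sigma\sqrt{2\ln q}+\sqrt{T/s}\le\varepsilon$, we get
$$\mathbb E\max_j\mathrm{acc}(h_j(\boldsymbol H'))\le a_0+2\bar\beta+\varepsilon+\tfrac1n\,\mathbb E\max_j\langle w_j,\Phi\rangle .$$

Fix $j$ and put $X_t=\langle w_j,\widehat D_t(\omega_{<t},\zeta_t)\rangle$. Since $w_j$ is $\mathcal F_0$-measurable, $X_t$ has mean zero given $\mathcal F_{t-1}$. Let $X'_t$ be a conditionally independent copy. As $\|w_j\|_\infty=1$, the difference $X_t-X'_t$ is at most $\Lambda$ in absolute value. It is nonzero with probability at most $\kappa_t$. For $0<\theta\le1/\Lambda$, Jensen's inequality and symmetry give
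$$\mathbb E\big[e^{\theta X_t}\mid\mathcal F_{t-1}\big]\le\mathbb E\big[\cosh\big(\theta(X_t-X'_t)\big)\mid\mathcal F_{t-1}\big]\le1+\kappa_t\theta^2\Lambda^2 .$$

Hence $\mathbb E\,e^{\theta\langle w_j,\Phi\rangle}\le e^{2N\theta^2\Lambda^2}$ for each $j$, and so
$$\mathbb E\max_j\langle w_j,\Phi\rangle\le\frac{\ln J}\theta+2N\theta\Lambda^2 .$$
The choice $\theta=\Lambda^{-1}\sqrt{(\ln J)/(2N)}$ is admissible because $\ln J\le N$. It gives the bound $2\Lambda\sqrt{2N\ln J}\le3\Lambda\sqrt{N\ln J}$. $\square$

*Proof of Proposition 1.* Put $\delta=250\,\delta^\star/\varepsilon^2$. In the black-box case, return $\boldsymbol H$ whenever the attack would exceed $\delta$ flips. By Markov's inequality, this happens with probability at most $\varepsilon$.

In the gray-box case, first compute $\omega'$ as above. Then run the backward procedure of Step 5 in Section A.2 from $\omega'$, with fresh randomness, and call the resulting string $\omega''$. Given $\omega'$, the strings $\omega$ and $\omega''$ are independent and identically distributed. So $\boldsymbol H$ and $\boldsymbol H''\triangleq\Psi(x(\omega''))$ are exchangeable, and $\mathbb E\|\boldsymbol H''-\boldsymbol H\|_1\le200\,\delta^\star/\varepsilon$.

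Output $\boldsymbol H''$ if $\|\boldsymbol H''-\boldsymbol H\|_1\le\delta$, and output $\boldsymbol H$ otherwise. This condition is symmetric in the pair, so by exchangeability the output has law $P$.

Steps 3 and 4 above apply to all functions of $\omega'$ and independent randomness, and hence to classifiers evaluated on $\boldsymbol H''$. The output differs from $\boldsymbol H''$ with probability at most $\varepsilon$. $\square$

### A.3.1. Technical Result

The following lemma is a sparse form of the inequality of Marton (1986).

**Lemma 1.** *If $\mathrm{KL}(P\|Q)\le R$ and $p_t=P(\cdot\mid x_{<t})$, then $\sum_t\mathbb E_{x\sim P}\,\mathrm{TV}(p_t,Q_t)\le R+2\sqrt{\nu R}$.*

*Proof.* Let $c^*$ be a most likely symbol under $Q_t$. Then $1-Q_t(c^*)\le1-\sum_cQ_t(c)^2=\kappa_t$. Put $\Delta_c=\big|\sqrt{p_t(c)}-\sqrt{Q_t(c)}\big|$ and $k_t=\mathrm{KL}(p_t\|Q_t)$. The standard bound on Hellinger distance gives $\sum_c\Delta_c^2\le k_t$. Therefore
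$$\mathrm{TV}(p_t,Q_t)\le\sum_{c\ne c^*}|p_t(c)-Q_t(c)|\le\sum_{c\ne c^*}\Big(\Delta_c^2+2\sqrt{Q_t(c)}\,\Delta_c\Big)\le k_t+2\sqrt{\kappa_tk_t}.$$
Now sum over $t$, and use $\sum_t\mathbb E\,k_t\le R$ and Cauchy–Schwarz. $\square$

## A.4. Proof for the Matching Defense

*Proof of Theorem 5.*

**Step 1: Constructing the data law.** Give half of the hyperedges the sign $\chi_e=1$ and the other half the sign $\chi_e=-1$. Put $p_0=d/m$ and $\rho=\sqrt{R/(2N)}$. Draw independent uniform signs $\tau_v$. Given these, draw the entries independently with
$$\Pr[H_{ve}=1]=p_0\,(1+\rho\,\tau_v\chi_e).$$
Define the score $L_v(\boldsymbol H)=\sum_eH_{ve}\chi_e$. Let $y_v$ be its sign, with ties broken by fair coins. The rows are independent, so by symmetry the labels are independent and uniform.

KL divergence is convex and is bounded by the $\chi^2$-divergence. Hence
$$\mathrm{KL}(P\|Q)\le nm\,\frac{\rho^2p_0}{1-p_0}\le2\rho^2N=R .$$

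**Step 2: A certificate.** The classifier predicts the sign of $L_v(\boldsymbol H')$. Put $\ell=\rho\sqrt d$ and $M=\varepsilon\sqrt d\,(1+\ell)$. Node $v$ is classified correctly unless $|L_v(\boldsymbol H)|\le M$ or its row receives more than $M$ flips. The expected error is thus at most
$$\Pr\big[|L_v(\boldsymbol H)|\le M\big]+\frac{\mathbb E\|\boldsymbol H'-\boldsymbol H\|_1}{nM}.$$
We have $nM=\varepsilon\big(\sqrt{nN}+\sqrt{RN/2}\big)\ge\varepsilon\delta^\star/2$. So the second term is at most $\varepsilon$.

**Step 3: Few nodes have a small score.** By symmetry, we may condition on $\tau_v=1$. Then $L_v$ is a sum of independent terms, each within $1$ of its own mean. It has mean $\ell\sqrt d$ and variance in $[d/2,d]$. By the Berry–Esseen theorem, $\Pr[|L_v|\le M]$ is within $3/\sqrt d$ of the same probability for a Gaussian with these moments.

If $\ell\le1$, the Gaussian probability is at most $2M/\sqrt{\pi d}\le3\varepsilon$. If $\ell>1$, then $M\le2\varepsilon\ell\sqrt d\le\ell\sqrt d/2$, and the Gaussian probability is at most $4\varepsilon\ell e^{-\ell^2/8}/\sqrt\pi\le3\varepsilon$.

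The expected error is therefore at most $4\varepsilon+3/\sqrt d$. $\square$
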